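\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mc}{MAXCUT}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\edit}{edit}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{On the distance to exactness of the SDP relaxation\\ for the Maximum Cut Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph is exact if the semidefinite programming (SDP) relaxation of the maximum cut problem has no integrality gap on it. We ask whether a graph with a small gap must be close to an exact graph. We prove that a graph with $n$ vertices, $m$ edges and additive gap $\gamma$ can be made exact, without changing its maximum cut value, by deleting $O(n+\sqrt{m\gamma})$ edges. Both terms are necessary, even if edges may also be inserted. We further find the optimal trade-off between gap and deletions in closed form, up to the term in $n$. In particular, nearly exact graphs have nearly spanning exact subgraphs whenever the average degree tends to infinity. This fails for bounded degree: we construct graphs with gap $O(1/n)$ that differ from every exact graph in $\Omega(n)$ edges. As an application, exactness, which is NP-complete to recognize, is testable from a sample of constant size in the dense graph model.
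\end{abstract}

\section{Introduction}

In the Maximum Cut (Max-Cut) problem, one divides the vertices of a graph into two sides so that the edges between the sides have the largest possible total weight. The standard upper bound for this NP-hard problem is the value $\phi(G)$ of the semidefinite relaxation of Goemans and Williamson \cite{GW}. A graph is called \emph{exact} when this bound equals its maximum cut.

Exactness is fragile. Bhardwaj, Gogoi, Narayanan and Pathapati \cite{BGNP} give a six-vertex exact graph that ceases to be exact when one edge is deleted. They also show that the complete tripartite graph $K(a,a,2a)$ is exact, whereas $K(a,a,2a-1)$ is not. In both cases the gap that opens is very small. More generally, a graph within $k$ edges of an exact graph has gap at most $k$. This suggests a converse question.

\begin{quote}
\emph{If the relaxation is nearly exact on $G$, must $G$ be close to an exact graph? Must it contain an exact subgraph with nearly all of its edges?}
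\end{quote}

\noindent The answer decides whether the structure of exact graphs also accounts for the much larger class of graphs on which the relaxation is merely accurate.

\subsection{Overview and our contributions}

Delorme and Poljak \cite{DP1,DP2} studied $\phi(G)$ in its eigenvalue form and found many exact families. Laurent and Poljak \cite{LP} characterized exactness for rank-one objectives. Hong, Lee and Wei \cite{HLW} treated weighted cycles and expressed exactness through a signed Laplacian. Mirka and Williamson \cite{MW} examined uniqueness of the optimum. The work closest to ours is \cite{BGNP}. It proves exactness for certain joins, vertex-splits and lexicographic products, and it explains the exactness of some large graphs by an exact spanning subgraph with the same SDP value. More recently, Bhardwaj \cite{B} proved that recognizing exact unweighted graphs is NP-complete. Bhardwaj, Chen and Narayanan \cite{BCN} showed that deciding uniqueness of the optimum is as hard as exact semidefinite feasibility.

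A different line of work assumes that the maximum cut survives large multiplicative perturbations of the weights, and deduces tractability or integrality of a strengthened relaxation \cite{BL,MMV}. We know of no earlier work that estimates the distance to exactness in terms of the integrality gap. Our contributions are as follows.

\begin{enumerate}
\item \textit{Large exact subgraphs.} A graph with $n$ vertices, $m$ edges and gap $\gamma$ has an exact spanning subgraph that has the same maximum cut value and misses only $O(n+\sqrt{m\gamma})$ edges. For a connected graph, the SDP optimum of this subgraph is also unique (Theorem~\ref{thm:removal}).

\item \textit{The optimal trade-off.} Suppose that a maximum cut leaves $u$ edges uncut, with $u/n$ large. If $su$ deletions are needed, then the gap is asymptotically at least $\frac12\bigl(s+(1-s)\ln(1-s)\bigr)u$. This is best possible for every $s\in(0,1)$ (Theorem~\ref{thm:sharp}).

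\item \textit{An obstruction in sparse graphs.} There are graphs of bounded degree whose gap tends to zero, yet which need $\Omega(n)$ insertions and deletions to become exact (Theorem~\ref{thm:sparse}). Together with the other families in Table~\ref{tab}, they determine the order of the largest possible distance to exactness (Corollary~\ref{cor:order}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Graphs that are much further from exactness than their gap suggests.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Family} & \textbf{Gap} & \textbf{Changes needed} & \textbf{Reference}\\
\midrule
$K(a,a,2a-t)$ & $t^2/4$ & $\Theta(at)$ edits & Proposition~\ref{prop:tri}\\
Sampled vertex-splits of tori & $\approx\frac{s+(1-s)\ln(1-s)}{2}\,u$ & $\approx su$ deletions & Theorem~\ref{thm:sharp}\\
Graphs encoding linear systems & $O(1/n)$ & $\Theta(n)$ edits & Theorem~\ref{thm:sparse}\\
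An exact graph minus one edge & $\le 1$ & $\Theta(n)$ deletions & Proposition~\ref{prop:ring}\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}\label{ex:tri}
The graph $K(a,a,2a-1)$ has about $5a^2$ edges, and its gap is $1/4$ for every $a$. Can a bounded number of edge changes close this gap? We shall see that the number of changes required is of order $a$.
\end{example}

\section{Preliminaries}

Graphs are simple and unweighted unless they are called weighted, in which case the weights $w_e$ are non-negative. For a graph $G=(V,E)$ we write $n=|V|$ and $m=|E|$, and $w(F)$ is the total weight of an edge set $F$. For $R\subseteq V$, let $\partial R$ be the set of pairs with exactly one end in $R$. For a pair $e=ij$, let $b_e$ be the difference of the $i$th and $j$th standard basis vectors. The Laplacian of $F$ is $\Lap_F=\sum_{e\in F}w_eb_eb_e^\top$. We write $\one$ for the all-ones vector and $\langle\cdot,\cdot\rangle$ for the trace inner product.

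We use four parameters:
\begin{itemize}
\item the \emph{gap} $\gamma(G)=\phi(G)-\mc(G)$;
\item the \emph{uncut weight} $u(G)=w(E)-\mc(G)$;
\item $\del(G)$, the least number of edge deletions that make $G$ exact;
\item $\edit(G)$, the least number of edge insertions and deletions that make $G$ exact.
\end{itemize}
Inserting an edge raises each of $\phi$ and $\mc$ by an amount in $[0,1]$, and bipartite graphs are exact. Hence
\[
\gamma(G)\le\edit(G)\le\del(G)\le u(G)\le m/2 .
\]

\subsection{The relaxation and its certificate}

The relaxation is
\[
\phi(G)=\max\bigl\{\tfrac14\langle\Lap_E,X\rangle:\ X\succeq0,\ X_{ii}=1\text{ for all }i\in V\bigr\}.
\]
A cut $x\in\{\pm1\}^V$ divides $E$ into the set $C$ of \emph{cut} edges and the set $U$ of \emph{uncut} edges. Its \emph{signed Laplacian} is $\Lap^x=\Lap_C-\Lap_U$. If $Y$ is the Gram matrix of vectors $v_i$ and $d_{ij}=\|v_i-v_j\|^2$, then
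\[
\langle\Lap^x,Y\rangle=\sum_{e\in C}w_ed_e-\sum_{e\in U}w_ed_e .
\]
The map $Y\mapsto X=\Diag(x)\,Y\Diag(x)$ is a bijection of the feasible set, and on this set
\begin{equation}\label{eq:switch}
\tfrac14\langle\Lap_E,X\rangle=w(C)-\tfrac14\langle\Lap^x,Y\rangle .
\end{equation}
The following properties are standard; see \cite{DP2,HLW,BGNP,B}.
\begin{itemize}
\item \textbf{Certificate.} The matrix $xx^\top$ is optimal if and only if $\Lap^x\succeq0$. Sufficiency is clear from \eqref{eq:switch}. For necessity, take $v_i=(\cos ta_i,\sin ta_i)$ with $a\in\R^V$ and let $t\to0$.
\item \textbf{Uniqueness.} If $\Lap^x\succeq0$ and its nullspace is spanned by $\one$, then $xx^\top$ is the only optimum.
\item \textbf{Approximate certificate.} If $\Lap^x\succeq-\eta I$, then $\gamma(G)\le\phi(G)-w(C)\le\eta n/4$.
\item \textbf{Vertex-splitting.} Replace each vertex by $q$ non-adjacent copies, and join the copies of $i$ to those of $j$ with weight $w_{ij}$. This multiplies both $\phi$ and $\mc$ by $q^2$.
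\end{itemize}

\section{Main Results}

The trade-off between gap and deletions is governed by the function
\[
\psi(s)=\frac{s+(1-s)\ln(1-s)}{2}=\frac12\sum_{k\ge2}\frac{s^k}{k(k-1)} .
\]
It is an increasing bijection from $[0,1]$ to $[0,\frac12]$, and $\psi(s)\ge s^2/4$. Define $s(G)\in[0,1]$ by
\[
\psi(s(G))=\min\{\gamma(G)/u(G),\,1/2\},
\]
with $s(G)=0$ if $u(G)=0$. Then $s(G)u(G)\le2\sqrt{u(G)\gamma(G)}$.

\begin{theorem}\label{thm:removal}
Let $x$ be a maximum cut of a weighted graph $G$.
\begin{enumerate}
\item[(a)] The weights of the uncut edges can be lowered, by a total of at most $s(G)u(G)$, so that $xx^\top$ becomes optimal.
\item[(b)] If $G$ is unweighted and $0<\varepsilon\le1$, there is a set $F$ of uncut edges with
\[
|F|\le(1+\varepsilon)\,s(G)u(G)+200\,n/\varepsilon^2
\]
such that $xx^\top$ is optimal for $G-F$. If $G$ is connected, then $xx^\top$ is the only optimum for $G-F$.
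\end{enumerate}
In particular, every unweighted graph satisfies $\del(G)\le4\sqrt{u(G)\gamma(G)}+200n$.
\end{theorem}

Since $\gamma\le\del$, this answers our question whenever the average degree grows.

\begin{corollary}\label{cor:removal}
Along any sequence of graphs with $m/n\to\infty$, the gap is $o(m)$ if and only if there are exact subgraphs with $m-o(m)$ edges.
\end{corollary}

\subsection{Sharpness in dense graphs}

The function $\psi$ cannot be improved at any point.

\begin{theorem}\label{thm:sharp}
For every $s\in(0,1)$ and $\varepsilon>0$ there are arbitrarily large graphs $G$ with
\[
u(G)\ge n/\varepsilon,\qquad \gamma(G)\le(\psi(s)+\varepsilon)\,u(G),\qquad \del(G)\ge(s-\varepsilon)\,u(G).
\]
\end{theorem}

\begin{remark}
The relaxation gives the lower bound $m-\phi(G)$ on $u(G)$. Suppose that $u/n$ is large. If this bound is at least $(\frac12+\eta)u$ for a fixed $\eta>0$, then some exact subgraph contains a maximum cut and a fixed positive fraction of the remaining edges. Theorem~\ref{thm:sharp} with $s$ close to $1$ shows that the threshold $\frac12$ cannot be lowered.
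\end{remark}

The square root in Theorem~\ref{thm:removal} persists when insertions are allowed. It already appears next to the dominating case in the classification of exact complete multipartite graphs in \cite{BGNP}.

\begin{proposition}\label{prop:tri}
For integers $a,t$ with $1\le t\le a/2$, the graph $G=K(a,a,2a-t)$ has $u(G)=a^2$, $\gamma(G)=t^2/4$ and $\edit(G)\ge at/10$.
\end{proposition}

Theorem~\ref{thm:removal} gives the matching bound $\del(G)=O(at)$. The case $t=1$ settles Example~\ref{ex:tri}.

\subsection{Nearly exact graphs far from every exact graph}

The term in $n$ is absent from the weighted statement in Theorem~\ref{thm:removal}(a), and it enters part (b) only through rounding. Nevertheless it cannot be removed, even if we may insert edges and pass to a different cut.

\begin{theorem}\label{thm:sparse}
There are absolute constants $K,c>0$ such that, for all sufficiently large $n$, some graph $G$ on $n$ vertices has maximum degree at most $K$ and satisfies
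\[
\gamma(G)\le K/n\qquad\text{and}\qquad\edit(G)\ge cn .
\]
\end{theorem}

By Theorem~\ref{thm:removal}(a), these graphs become exact after their weights are lowered by a total of $O(1)$. Among unweighted graphs, however, the number of changes needed is a constant fraction of the number of edges. Thus Corollary~\ref{cor:removal} fails for bounded degree.

The two distances can also be very different for an individual graph.

\begin{proposition}\label{prop:ring}
For every $\ell\ge3$ there is a graph $G$ on $24\ell$ vertices with $\edit(G)=1$ and $\del(G)\ge(\ell-1)/2$.
\end{proposition}

\subsection{The extremal distance and testability}

In the worst case the two distances have the same order.

\begin{corollary}\label{cor:order}
Let $n$ be sufficiently large, $n\le m\le n^2$ and $1\le g\le m$. Among graphs with at most $n$ vertices, at most $m$ edges and gap at most $g$, the largest values of $\edit(G)$ and of $\del(G)$ are both
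\[
\Theta\bigl(n+\sqrt{mg}\bigr),
\]
with absolute implied constants.
\end{corollary}

Exactness is not inherited by induced subgraphs, since $K_4$ is exact and $K_3$ is not. It can still be tested by sampling.

\begin{corollary}\label{cor:test}
For every $\varepsilon>0$ there is an algorithm that inspects the subgraph induced by $O_\varepsilon(1)$ random vertices and distinguishes, with probability at least $2/3$, exact graphs from graphs with $\edit(G)\ge\varepsilon n^2$.
\end{corollary}

\section{Proofs}

We first list the results that we take from the literature and prove the upper bound. We then give one lemma on which all the lower bounds rest.

\subsection{Some useful results}

\begin{enumerate}
\item[(R1)] (Schoenberg \cite{Sch}.) For Euclidean vectors $v_i$ and $t>0$, the matrix with entries $\exp(-t\|v_i-v_j\|^2)$ is positive semidefinite.

\item[(R2)] (Allen-Zhu, Li, Singh and Wang \cite{ALSW}; see also \cite[Theorem 1.5]{LZ}.) Let $b_1,\dots,b_r\in\R^n$ and $0<\eta\le1/3$. Let $y\in[0,1]^r$ have integer sum $k\ge5n/\eta^2$. Then some set $F$ of at most $k$ indices satisfies
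\[
\sum_{e\in F}b_eb_e^\top\succeq(1-3\eta)\sum_e y_eb_eb_e^\top .
\]

\item[(R3)] (Expanders; see \cite{HLW}.) There is a constant $\Delta$ such that, for all large $p$, some multigraph on $p$ vertices has maximum degree at most $\Delta$ and a Laplacian $\Lap_0\succeq I-\frac1p\one\one^\top$. It suffices to repeat each edge of a bounded-degree expander a fixed number of times.

\item[(R4)] (Grothendieck's inequality; see \cite{AN}.) For a symmetric matrix $M$ and a feasible $X$, we have $|\langle M,X\rangle|\le8\|M\|_\square$. Here $\|M\|_\square$ is the largest absolute value of the sum of the entries of a submatrix of $M$.

\item[(R5)] (Sampling lemma \cite{BCLSV}.) The \emph{cut distance} of two graphs is the infimum of $\|A-A'\|_\square/N^2$, where $A,A'$ are adjacency matrices of uniform vertex-splits of the two graphs on a common set of $N$ vertices. For each $\eta>0$ there is a $q$ such that every graph on at least $q$ vertices is, with probability at least $2/3$, within cut distance $\eta$ of a random induced subgraph on $q$ vertices.
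\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:removal}}

Write $u=u(G)=w(U)$, $\gamma=\gamma(G)$ and $s=s(G)$.

\subsubsection{The weighted statement}

If $s=0$, then $G$ is exact. If $s=1$, remove all the uncut edges. So assume that $0<s<1$, in which case $\gamma=\psi(s)u$. Put
\[
\mathcal Z=\Bigl\{z\in\R^U:\ 0\le z_e\le w_e,\ \sum_e z_e=su\Bigr\},\qquad
M(z)=\Lap^x+\sum_{e\in U}z_eb_eb_e^\top .
\]
We need a point $z\in\mathcal Z$ with $M(z)\succeq0$. Suppose that there is none. Apply the minimax theorem to $\langle M(z),Y\rangle$ on $\mathcal Z\times\{Y\succeq0:\tr Y=1\}$. It gives one matrix $Y\succeq0$ with $\langle M(z),Y\rangle<0$ for all $z\in\mathcal Z$. The squared distances $d_{ij}$ of a Gram representation of $Y$ therefore satisfy
\begin{equation}\label{eq:sep}
\sum_{e\in C}w_ed_e<\sum_{e\in U}(w_e-z_e)d_e\qquad\text{for all }z\in\mathcal Z.
\end{equation}

Choose $z\in\mathcal Z$ by saturating the edges of $U$ in decreasing order of $d_e$. Let $d_*$ be the largest $d_e$ with $z_e<w_e$. Then $d_*>0$ by \eqref{eq:sep}, and we rescale so that $d_*=1$. Now $z_e=w_e$ when $d_e>1$, and $z_e=0$ when $d_e<1$. Hence $(w_e-z_e)d_e=w_e\min\{d_e,1\}-z_e$ for all $e\in U$, and \eqref{eq:sep} becomes
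\[
\sum_{e\in C}w_ed_e<u'-su,\qquad\text{where } u'=\sum_{e\in U}w_e\min\{d_e,1\}\le u .
\]

By (R1), the matrix $(e^{-td_{ij}})$ is feasible for every $t>0$. Substitute it in \eqref{eq:switch}, and use the bounds $(1-e^{-t})\min\{d,1\}\le1-e^{-td}\le td$. This gives
\begin{align*}
2\gamma&\ge\sum_{e\in U}w_e(1-e^{-td_e})-\sum_{e\in C}w_e(1-e^{-td_e})\\
&>(1-e^{-t})u'-t(u'-su)\ \ge\ (1-e^{-t}-t+ts)\,u .
\end{align*}
The last step uses $u'\le u$ and $1-e^{-t}-t<0$. At $t=-\ln(1-s)$ the right-hand side equals $2\psi(s)u=2\gamma$, a contradiction. This proves (a).

\subsubsection{Rounding}

Rounding with exact spectral domination is due to Lau and Zhou \cite{LZ}. We derive the form we need from (R2).

Take $z$ from part (a), and put $z'_e=(1-\eta)z_e+\eta$ with $\eta=1/(u+1)$. Then $0<z'_e\le1$, $\sum_ez'_e\le su+1$, and
\[
M(z')=(1-\eta)M(z)+\eta\Lap_C\succeq\eta\Lap_C .
\]
Let $F_1=\{e\in U:(1+\varepsilon)z'_e\ge1\}$ and $U'=U\setminus F_1$. Set
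\[
k=\Bigl\lceil(1+\varepsilon)\sum_{e\in U'}z'_e+180n/\varepsilon^2\Bigr\rceil .
\]
If $|U'|\le k$, let $F_2=U'$. Otherwise choose $y\in[0,1]^{U'}$ with sum $k$ and with $y_e\ge(1+\varepsilon)z'_e$, and obtain $F_2$ from (R2) with parameter $\varepsilon/6$. Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, in both cases $|F_2|\le k$ and $\Lap_{F_2}\succeq\sum_{e\in U'}z'_eb_eb_e^\top$.

The set $F=F_1\cup F_2$ has
\[
|F|\le(1+\varepsilon)(su+1)+180n/\varepsilon^2+1\le(1+\varepsilon)su+200n/\varepsilon^2 .
\]
The signed Laplacian of $x$ in $G-F$ is $\Lap^x+\Lap_F\succeq M(z')\succeq\eta\Lap_C$. So $xx^\top$ is optimal for $G-F$.

Finally, let $G$ be connected. Then $(V,C)$ is connected, since otherwise changing the signs on one of its components would enlarge the cut. The nullspace of $\Lap^x+\Lap_F$ is therefore spanned by $\one$, and the optimum is unique. \qed

\subsection{Obstruction Lemma}

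An edited graph may be exact by virtue of a new cut. The next lemma limits the effect of this change. We say that a cut $x$ is \emph{$(\kappa,\xi)$-dominant} if
\[
w(C\cap\partial R)\ge\kappa\,w(U\cap\partial R)-\xi\qquad\text{for all }R\subseteq V .
\]
For $\xi=0$ this is a non-strict form of the stability condition of Bilu and Linial \cite{BL}. Changing the signs of $x$ on $R$ lowers its value by $w(C\cap\partial R)-w(U\cap\partial R)$. So for $\kappa\ge1$, a dominant cut is within $\xi$ of the maximum.

\begin{lemma}\label{lem:obs}
Let $x$ be a $(\kappa,\xi)$-dominant cut of a graph $G$, with $\kappa>1$. Suppose that inserting the edges $F^+$ and deleting the edges $F^-$ gives an exact graph $G'$, and let $k=|F^+|+|F^-|$. Then there is a set $B\subseteq U$ with $|B|\le(k+\xi)/(\kappa-1)$ such that all Euclidean vectors $(v_i)_{i\in V}$, with $d_{ij}=\|v_i-v_j\|^2$, satisfy
\begin{equation}\label{eq:obs}
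\sum_{e\in C}d_e-\sum_{e\in U\setminus(B\cup F^-)}d_e+2\sum_{ij\in B\cup F^+}\bigl(\|v_i\|^2+\|v_j\|^2\bigr)\ge0 .
\end{equation}
In particular, $v^\top\Lap^xv\ge0$ for every $v\in\R^V$ that vanishes at both ends of each edge of $B\cup F^+\cup(U\cap F^-)$.
\end{lemma}

\begin{proof}
Let $x'$ be a maximum cut of $G'$. Put $R=\{i:x_i\ne x_i'\}$ and $B=U\cap\partial R$. In $G$, the value of $x$ exceeds that of $x'$ by $|C\cap\partial R|-|B|\ge(\kappa-1)|B|-\xi$. In $G'$ this difference is at most $0$, and each edit changes it by at most $1$. This gives the bound on $|B|$.

The signed Laplacian of $x'$ in $G'$ is positive semidefinite. Take its inner product with the Gram matrix of the vectors $v'_i=x_ix'_iv_i$, and bound the contribution of each edge from above.
\begin{itemize}
\item An edge of both $G$ and $G'$ that is outside $\partial R$ keeps its status and its length. It contributes $d_e$ if it lies in $C$, and $-d_e$ if it lies in $U$.
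\item An edge of $C$ that is deleted, or that lies in $\partial R$, contributes at most $0\le d_e$.
\item An edge $ij\in B\cup F^+$ contributes at most $\|v_i'-v_j'\|^2\le2(\|v_i\|^2+\|v_j\|^2)$.
\end{itemize}
Deleted edges of $U$ contribute nothing. Summing gives \eqref{eq:obs}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tri}}

Let the parts be $V_1,V_2,V_3$, of sizes $a$, $a$ and $b=2a-t$, and let $x$ separate $V_3$ from the rest. Each uncut edge lies in $b$ triangles, and each cut edge lies in $a$ triangles. If $\partial R$ contains the uncut edge of a triangle, it also contains one of the two cut edges. Hence $a|C\cap\partial R|\ge b|U\cap\partial R|$, and $x$ is $(3/2,0)$-dominant.

It follows that $\mc(G)=2ab$ and $u(G)=a^2$. Every part has fewer than half of the vertices, so $\phi(G)=(2a+b)^2/4$ by \cite{BGNP}. Thus $\gamma(G)=t^2/4$.

Apply Lemma~\ref{lem:obs} with $k=\edit(G)$, so that $|B|\le2k$. Take $v_i=1,-1,0$ on $V_1,V_2,V_3$ respectively. Then \eqref{eq:obs} gives
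\[
0\le2ab-4(a^2-|B|-|F^-|)+4(|B|+|F^+|)\le-2at+20k ,
\]
and so $k\ge at/10$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We look for graphs on which the proof of Theorem~\ref{thm:removal} loses nothing. The cut edges should be very short, and the uncut edges should all have about the same length.

Fix a small $\eta>0$. We choose a large integer $D$, then a large even integer $N$, and finally let $q\to\infty$.

\subsubsection{A weighted torus}

Let $P$ be the transition matrix of simple random walk on $\Z_N^D$, and let $\tau=N^2$. Define a weighted graph $W$ on $\Z_N^D$ by taking the off-diagonal entries of
\[
\rho\bigl((1-s)\tau P+P^\tau\bigr),
\]
where $\rho>0$ is so small that all weights are at most $1$. Let $x$ be the cut given by the parity of the sum of the coordinates. Since $\tau$ is even, the first term gives the cut edges and the second gives the uncut edges. With $u_0=\rho N^D/2$ we have $w(C)=(1-s)\tau u_0$ and $w(U)\le u_0$. Let $Z\in\Z^D$ denote the displacement of a simple random walk after $\tau$ steps.

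\emph{The gap.} The eigenvalues of $\Lap^x$ are $\rho f(\lambda)$, where $\lambda$ is an eigenvalue of $P$ and
\[
f(\lambda)=(1-s)\tau(1-\lambda)-1+\lambda^\tau .
\]
This function is convex on $\R$ and is minimized at $\lambda=(1-s)^{1/(\tau-1)}$. Its minimum tends to $-2\psi(s)$ as $N\to\infty$. For large $N$, the approximate certificate gives
\begin{equation}\label{eq:torusgap}
\phi(W)-w(C)\le(\psi(s)+\eta)u_0 .
\end{equation}

\emph{Dominance.} For $R\subseteq\Z_N^D$, let $r_j$ be the number of torus edges in direction $j$ that lie in $\partial R$. Then $w(C\cap\partial R)=\frac{\rho(1-s)\tau}{2D}\sum_jr_j$. Translating $R$ one unit at a time, we get
\[
w(U\cap\partial R)=\frac\rho2\,\E\,|R\,\triangle\,(R+Z)|\le\frac\rho2\sum_jr_j\,\E|Z_j|\le\frac\rho2\sqrt{\frac\tau D}\,\sum_jr_j .
\]
So $x$ is $(\kappa,0)$-dominant with $\kappa=(1-s)N/\sqrt D$. We take $N$ so large that $\kappa>1$ and
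\begin{equation}\label{eq:kappa}
(1+D/\pi^2)/(\kappa-1)\le\eta .
\end{equation}

\emph{An embedding.} To $z\in\Z_N^D$ assign the vector
\[
v_z=\frac1{2\pi}\bigl(\cos(2\pi z_j/N),\ \sin(2\pi z_j/N)\bigr)_{j\le D},\qquad\|v_z\|^2=\frac{D}{4\pi^2}.
\]
Every cut edge has $d_e\le1/\tau$. A pair with displacement $Z$ has $d_e=\pi^{-2}\sum_j\sin^2(\pi Z_j/N)$. By the central limit theorem, as $N\to\infty$ this converges in law to $\pi^{-2}\sum_j\sin^2(\pi g_j/\sqrt D)$, where the $g_j$ are independent standard normal variables. The limit has variance at most $3/D$, and its mean tends to $1$ as $D\to\infty$. So for large $D$, and then large $N$, the uncut edges with $d_e\ge1-\eta$ have total weight at least $(1-\eta)u_0$.

\subsubsection{Passing to unweighted graphs}

Split each vertex of $W$ into $q$ copies to obtain $\widetilde W$. Give each copy the sign and the vector of its original. Averaging over all choices of one copy per vertex shows that $x$ remains $(\kappa,0)$-dominant.

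Form $G$ by including each pair independently, with probability equal to its weight in $\widetilde W$. Its adjacency matrix $A$ satisfies $\E\tr(A-\E A)^4=O(q^3)$. Fix an outcome for which $A-\E A$ has operator norm $O(q^{3/4})$. The objective values of $G$ and $\widetilde W$ then differ by $o(q^2)$, uniformly over feasible matrices. The same holds for the total weight between any two vertex sets.

Consequently $x$ is $(\kappa,o(q^2))$-dominant in $G$. Using \eqref{eq:torusgap}, we obtain
\[
\gamma(G)\le(\psi(s)+\eta+o(1))u_0q^2,\qquad(1-\eta-o(1))u_0q^2\le u(G)\le(1+o(1))u_0q^2 .
\]
Apply Lemma~\ref{lem:obs} with $F^+=\emptyset$ and $k=\del(G)\le u(G)$. Then $|B|\le(1+o(1))u_0q^2/(\kappa-1)$, and \eqref{eq:obs} gives
\[
0\le(1-s)u_0q^2-(1-\eta)^2u_0q^2+k+(1+D/\pi^2)|B|+o(q^2).
\]
By \eqref{eq:kappa}, $k\ge(s-3\eta-o(1))u_0q^2$. Also $u(G)/n\to\infty$, because $n=N^Dq$. Taking $\eta$ small in terms of $\varepsilon$ completes the proof. \qed

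\subsection{Proof of Theorem~\ref{thm:sparse}}

The proof has three steps. We first build a sparse linear system that has an approximate solution, although no vector resembling it satisfies almost all of the equations exactly. We turn this system into a nearly positive semidefinite matrix, all of whose large principal submatrices have a negative eigenvalue. We then encode that matrix in a graph.

\subsubsection{A linear system}

Index $\R^p$ by $0,\dots,p-1$, and put $y^\circ_i=i/p$.

\begin{lemma}\label{lem:system}
For every $\alpha\in(0,1)$ there is a constant $K_\alpha$ with the following property. For all $p\ge5$ there is an integer matrix $H$, acting on pairs $(y,z)\in\R^p\times\R^p$, with at most $K_\alpha p$ rows and with absolute row and column sums at most $K_\alpha$, such that:
\begin{enumerate}
\item[(i)] $\|H(y^\circ,\one)\|^2\le1/p$;
\item[(ii)] if $H(y,z)$ has at most $p/4$ nonzero entries, then $z$ has at most $\alpha p$ nonzero entries.
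\end{enumerate}
\end{lemma}

The system adapts the linearity test of Blum, Luby and Rubinfeld \cite{BLR}. It is thinned by a standard sampling argument of $\varepsilon$-net type \cite{HW}.

\begin{proof}
Write $i+j=(i\oplus j)+c_{ij}p$, with $0\le i\oplus j<p$ and $c_{ij}\in\{0,1\}$. Consider the linear forms
\[
t_{ijk}=y_i+y_j-y_{i\oplus j}-c_{ij}z_k\quad(0\le i,j,k<p),\qquad r_i=y_{i+1}-y_i\quad(0\le i\le p-2).
\]
At $(y^\circ,\one)$, every $t_{ijk}$ is $0$ and every $r_i$ is $1/p$. The rows of $H$ will be all the $r_i$ and some of the $t_{ijk}$, so (i) will hold. Say that a vector \emph{violates} a form if the form is nonzero on it. Put $\theta=\alpha/100$.

\emph{Step 1: the full system.} Suppose that $(y,z)$ violates $t_{ijk}$ for at most a $\theta$ fraction of the triples, and violates at most $p/4$ of the $r_i$. For all but at most $\alpha p$ indices $k$, the form $t_{ijk}$ is violated for at most $1/100$ of the pairs $(i,j)$. We show that $z_k=0$ for each such $k$.

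Put $g(i)=y_i-iz_k/p$, so that $t_{ijk}=g(i)+g(j)-g(i\oplus j)$. Let $\theta_i$ be the fraction of $j$ for which this is nonzero. Let $\Phi$ be the distribution function of $g(j)$ for uniform $j$. Since $i\oplus j$ is also uniform,
\[
|\Phi(a)-\Phi(a-g(i))|\le\theta_i\qquad\text{for all }a\in\R .
\]
If $g(i)\ne0$, three half-open intervals of length $|g(i)|$ cover $[-|g(i)|,|g(i)|]$. Therefore $\Pr_j\bigl[\,|g(j)|\le|g(i)|\,\bigr]\le3\theta_i$.

Let $\beta$ be the fraction of $i$ with $g(i)\ne0$. By symmetry, at least a $\beta^2/2$ fraction of the pairs satisfy $0<|g(j)|\le|g(i)|$. Averaging over $i$ gives $\beta^2/2\le3/100$, so $\beta<1/4$. Since $3p/4<p-1$, some $i\le p-2$ has $g(i)=g(i+1)=r_i=0$. But $r_i=g(i+1)-g(i)+z_k/p$, and hence $z_k=0$.

\emph{Step 2: sampling.} Sample $N=K_0p$ triples independently and uniformly, where $K_0\ge1/\theta$ is a large integer depending only on $\theta$. Call a set $J$ of at most $2p$ sample positions \emph{bad} if the span of its forms omits $t_{ijk}$ for more than a $\theta$ fraction of all triples, but omits at most $\theta N/2$ of the samples.

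Condition on the samples in $J$. If the first requirement holds, the number of omitted samples is binomial with mean at least $3\theta N/4$. By Chernoff's bound, $J$ is bad with probability at most $e^{-\theta N/24}$. There are at most $(eK_0/2)^{2p}$ sets $J$. So for large $K_0$, with probability at least $3/4$ no set is bad.

Assume this, and let $(y,z)$ violate at most $\theta N/2$ samples. Choose $J$ to index a basis among the sampled forms that vanish at $(y,z)$. Since $J$ is not bad, $(y,z)$ violates $t_{ijk}$ for at most a $\theta$ fraction of all triples.

\emph{Step 3: bounded column sums.} Say that a triple \emph{uses} the variables $y_i,y_j,y_{i\oplus j},z_k$. Each of the four indices is uniform, so two samples use a common variable with probability at most $10/p$. Discard every sample that shares a variable with more than $160K_0/\theta$ others. By Markov's inequality, each sample is discarded with probability at most $\theta/16$. So with probability at least $3/4$, at most $\theta N/4$ samples are discarded.

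Fix an outcome for which this holds and no set is bad. Let the rows of $H$ be the retained samples and the $r_i$. Each variable is used by at most $160K_0/\theta+1$ retained samples, which gives the required bounds on $H$. If $H(y,z)$ has at most $p/4\le\theta N/4$ nonzero entries, then $(y,z)$ violates at most $\theta N/2$ of the original samples. Steps 2 and 1 now give (ii).
\end{proof}

\subsubsection{A nearly positive semidefinite matrix}

\begin{lemma}\label{lem:matrix}
There is an integer $\lambda\ge2$ such that, for all large $p$, some symmetric integer matrix $S$ has order at most $\lambda p$, has absolute row sums at most $\lambda$, and satisfies:
\begin{enumerate}
\item[(i)] $S\succeq-2p^{-2}I$;
\item[(ii)] for every set $T$ of at most $p/4$ indices, some vector $a$ vanishing on $T$ has $a^\top Sa<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Delta$ and $\Lap_0$ from (R3), and take $H$ from Lemma~\ref{lem:system} with $\alpha=1/(\Delta+2)$. Define
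\[
S=H\begin{pmatrix}2I&0\\0&\Lap_0-I\end{pmatrix}H^\top .
\]
Its order is $O(p)$, and its absolute row sums are bounded.

For (i), write $H^\top a=(\sigma,\zeta)$. Then $\one^\top\zeta=a^\top H(y^\circ,\one)-\sigma^\top y^\circ$. By Lemma~\ref{lem:system}(i) and $\|y^\circ\|^2\le p$, we get $(\one^\top\zeta)^2\le2\|a\|^2/p+2p\|\sigma\|^2$. Hence
\[
a^\top Sa=2\|\sigma\|^2+\zeta^\top(\Lap_0-I)\zeta\ge2\|\sigma\|^2-\frac{(\one^\top\zeta)^2}{p}\ge-\frac{2\|a\|^2}{p^2}.
\]

For (ii), let $H'$ consist of the rows of $H$ outside $T$. Let $J$ be the set of indices $k$ such that $z_k\ne0$ for some $(y,z)$ in the nullspace of $H'$. A generic vector of this nullspace has $z_k\ne0$ for all $k\in J$ at once. So $|J|\le\alpha p$ by Lemma~\ref{lem:system}(ii).

Let $\zeta$ be the indicator vector of the complement of $J$. Then $(0,\zeta)$ is orthogonal to the nullspace of $H'$, so it lies in the row space of $H'$. That is, $(0,\zeta)=H^\top a$ for some $a$ vanishing on $T$. For this vector,
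\[
a^\top Sa=\zeta^\top\Lap_0\zeta-\|\zeta\|^2\le\Delta|J|-(p-|J|)<0 .\qedhere
\]
\end{proof}

\subsubsection{From quadratic forms to graphs}

We use the doubling device by which Gremban \cite{Gr} reduces diagonally dominant matrices to Laplacians.

Let $J_0\subseteq J$ be finite ordered sets and let $\lambda\ge1$ be an integer. Let $\alpha_{jl},\beta_{jl}$ (for $j<l$) and $\mu_j$ be non-negative integers. The \emph{doubled graph} has two \emph{terminals} $j^+,j^-$ for each $j\in J$, and an edge $j^+j^-$ for each $j\in J_0$. It also has the following paths, each of length $2\lambda$ and each with its own interior vertices:
\begin{itemize}
\item $\alpha_{jl}$ paths from $j^+$ to $l^+$, and as many from $j^-$ to $l^-$;
\item $\beta_{jl}$ paths from $j^+$ to $l^-$, and as many from $j^-$ to $l^+$;
\item $\mu_j$ paths from $j^+$ to $j^-$.
\end{itemize}
Let $x$ equal $+1$ on the terminals and alternate along the paths. Its uncut edges are exactly the edges $j^+j^-$. For $a\in\R^J$, let $v[a]$ be the vector that equals $\pm a_j$ at $j^\pm$ and is affine along each path. Put
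\[
Q(a)=\frac1\lambda\Bigl(\sum_{j<l}\bigl(\alpha_{jl}(a_j-a_l)^2+\beta_{jl}(a_j+a_l)^2\bigr)+2\sum_{j\in J}\mu_ja_j^2\Bigr)-4\sum_{j\in J_0}a_j^2 .
\]

\begin{lemma}\label{lem:double}
Every $v\in\R^V$ satisfies $v^\top\Lap^xv\ge Q(a)$, where $a_j=(v_{j^+}-v_{j^-})/2$. Equality holds for $v=v[a]$.
\end{lemma}

\begin{proof}
A path whose end values differ by $d$ contributes at least $d^2/(2\lambda)$, with equality if $v$ is affine along it. Write $v_{j^\pm}=c_j\pm a_j$. A pair of paths of the first kind then contributes at least $\bigl((a_j-a_l)^2+(c_j-c_l)^2\bigr)/\lambda$. A pair of the second kind contributes at least $\bigl((a_j+a_l)^2+(c_j-c_l)^2\bigr)/\lambda$. A path of the third kind contributes at least $2a_j^2/\lambda$, and an edge $j^+j^-$ contributes $-4a_j^2$. Both claims follow, since $c=0$ for $v[a]$.
\end{proof}

\subsubsection{Proof of the main statement}

Take $S$ and $\lambda$ from Lemma~\ref{lem:matrix}. Let $G$ be the doubled graph in which $J_0=J$ is the index set of $S$ and
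\[
\alpha_{jl}=2\max\{-S_{jl},0\},\qquad\beta_{jl}=2\max\{S_{jl},0\},\qquad\mu_j=2\lambda+S_{jj}-\sum_{l\ne j}|S_{jl}| .
\]
Then $2\le\mu_j\le3\lambda$ and $Q(a)=\frac2\lambda\,a^\top Sa$. The graph has bounded degree and at most $K_1p$ vertices, for an absolute constant $K_1$. Given $n$, take $p=\lfloor n/K_1\rfloor$ and add isolated vertices until the order is $n$. We set $v[a]=0$ on these vertices.

\emph{The gap.} In Lemma~\ref{lem:double} we have $\|a\|^2\le\|v\|^2/2$. With Lemma~\ref{lem:matrix}(i) and $\lambda\ge2$, this gives $\Lap^x\succeq-p^{-2}I$. Hence $\gamma(G)\le n/(4p^2)=O(1/n)$.

\emph{The distance.} Each uncut edge $j^+j^-$ has at least two paths of its own that join its ends through cut edges. So $x$ is $(2,0)$-dominant. Suppose that $k\le p/20$ edits make $G$ exact, and take $B$ from Lemma~\ref{lem:obs}. Then $|B|\le k$.

Let $T$ be the set of indices $j$ for which one of the following holds:
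\begin{itemize}
\item the edge $j^+j^-$ lies in $B\cup F^-$;
\item an inserted edge has an end at $j^+$ or $j^-$, or in the interior of a path ending at one of them.
\end{itemize}
Each inserted edge accounts for at most four indices. So $|T|\le|B|+|F^-|+4|F^+|\le5k\le p/4$.

Lemma~\ref{lem:matrix}(ii) gives a vector $a$ that vanishes on $T$ and has $Q(a)<0$. The vector $v[a]$ vanishes at both ends of each edge of $B\cup F^+\cup(U\cap F^-)$. Yet $v[a]^\top\Lap^xv[a]=Q(a)<0$, contrary to Lemma~\ref{lem:obs}. Hence $\edit(G)>p/20$. \qed

\subsection{Proof of Proposition~\ref{prop:ring}}

Let $J$ consist of variables $y_i,h_i$ for $i\in\Z_\ell$, and let $J_0=\{y_i:i\in\Z_\ell\}$. Let $G_0$ be the doubled graph with $\lambda=1$ whose only nonzero multiplicities are
\[
\alpha_{y_ih_i}=\alpha_{h_ih_{i+1}}=4,\qquad\beta_{y_ih_{i+1}}=1,\qquad\mu_{h_i}=2 .
\]
It has $24\ell$ vertices. Expanding the squares gives $Q=\sum_i(y_i-4h_i+h_{i+1})^2$, so $G_0$ is exact by Lemma~\ref{lem:double}.

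Obtain $G$ by deleting one edge from one of the two paths of the third kind between $h_0^+$ and $h_0^-$. For $i\ne0$, the uncut edge $y_i^+y_i^-$ has two routes of cut edges through $h_i^+$ and $h_i^-$. For $i=0$ it has one. All these routes can be chosen edge-disjoint, so $x$ is $(2,1)$-dominant in $G$.

Suppose that $k<(\ell-1)/2$ deletions make $G$ exact. In Lemma~\ref{lem:obs} we have $|B|\le k+1$, so some edge $y_r^+y_r^-$ lies outside $B\cup F^-$. Define $a$ by
\[
h_{r+i}=4^i\quad(1\le i\le\ell),\qquad y_r=4h_r-h_{r+1},\qquad y_i=0\quad(i\ne r).
\]
Then $Q(a)=0$. Modify $v[a]$ at the middle vertex of the broken path, giving it the value of its remaining neighbour. The resulting vector $v$ satisfies $v^\top\Lap^xv=-2h_0^2<0$ in $G$. It vanishes at the ends of every uncut edge other than $y_r^+y_r^-$, which contradicts Lemma~\ref{lem:obs}.

Thus $\del(G)\ge(\ell-1)/2$. In particular $G$ is not exact, and so $\edit(G)=1$. \qed

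\subsection{Proofs of Corollaries~\ref{cor:order} and~\ref{cor:test}}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The upper bound follows from Theorem~\ref{thm:removal}. For the lower bound, Theorem~\ref{thm:sparse} with $\lfloor n/K\rfloor$ vertices gives a graph with at most $n\le m$ edges, gap at most $1$, and edit distance $\Omega(n)$. Next apply Proposition~\ref{prop:tri} with $a=2\lfloor\sqrt m/8\rfloor$ and $t=\min\{a/2,\lfloor\sqrt g\rfloor\}$. This graph has at most $4a\le n$ vertices, at most $5a^2\le m$ edges, gap at most $g$, and edit distance $\Omega(\sqrt{mg})$. The better of the two examples gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Since $u(G)\le n^2/4$, Theorem~\ref{thm:removal} gives $\edit(G)\le2n\sqrt{\gamma(G)}+200n$. So if $n\ge400/\varepsilon$ and $\edit(G)\ge\varepsilon n^2$, then $\gamma(G)/n^2\ge\varepsilon^2/16$.

The objective of the relaxation is $\frac14\langle A,\one\one^\top-X\rangle$. By (R4), both $\phi$ and $\mc$ change by $O(\|A-A'\|_\square)$ when $A$ is replaced by $A'$. The quantity $\gamma/n^2$ is unchanged by uniform vertex-splitting, so it is Lipschitz in the cut distance. By (R5), its value on a sample of $O_\varepsilon(1)$ vertices is within $\varepsilon^2/64$ of its value on $G$, with probability at least $2/3$. The algorithm accepts if the sampled value is less than $\varepsilon^2/32$. Graphs with fewer than $400/\varepsilon$ vertices, or fewer than the sample size, are read in full and decided exactly.
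\end{proof}

\section{Concluding Remarks}

We determined how far a graph with a given integrality gap can be from exactness. When the average degree is large, a small gap is always explained by an exact spanning subgraph with almost all of the edges, and $\psi$ gives the best possible rate. For bounded degree there need not be any exact graph nearby, even when the gap tends to zero.

Several questions remain. The function $\psi$ is optimal for deletions. When insertions are allowed, we have found only the order of the extremal distance, and not its leading constant. The degree bound in Theorem~\ref{thm:sparse} is large and the construction uses expansion, so it says nothing about cubic or planar graphs. Finally, the proof of Theorem~\ref{thm:removal} starts from a maximum cut. It would be interesting to know how large an exact subgraph can be found in polynomial time when no such cut is supplied.

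\end{document}
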